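# Adaptive Wavelet Smoothing with k-wise Independent Errors.

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We estimate a regression function from $m=2^n$ equispaced observations. The errors are identically distributed, have mean zero and finite variance, and are only $k$-wise independent. For each $k\ge4$ we construct a wavelet estimator that uses $k$, but neither the smoothness nor the error law, and attains the rate $m^{-2\delta/(2\delta+1)}$ for every Sobolev smoothness $\delta>1/2$. On Besov balls with $0<p\le2$ and $s>1/p$, defined through wavelet coefficients, its risk is at most of order $m^{-2s_k/(2s_k+1)}$, up to a logarithmic factor. The index $s_k\le s$ is explicit, and its form depends on $k$ modulo four. No estimator with the same Sobolev rates can improve this exponent on any one of the balls. In particular, eightwise independence gives the Gaussian rate adaptively for all $p\ge2/3$, whereas sevenwise independence gives it for no $p<2$. For $k=4,5$ and each fixed marginal error law, the optimal exponent is also attained by the tapered series estimator of Antoniadis, with both of its parameters chosen from the data.

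*Keywords and phrases:* Nonparametric regression, wavelets, adaptation, Besov spaces, limited independence, Riesz products.

## 1. Introduction and summary.

Suppose that we observe $Y_i=g(x_i)+\epsilon_i$ at the points $x_i=i/m$, $0\le i<m=2^n$, and assess an estimator by

$$MISE(\hat g)=\mathbb E\|\hat g-g\|^2_{L^2([0,1])}.\tag{1.1}$$

Antoniadis (1996) multiplies the empirical coiflet coefficients of level $j$ by $(1+\lambda2^{2\delta j})^{-1}$. His Theorem 3.1 gives the rate $m^{-2\delta/(2\delta+1)}$ when the smoothness $\delta>1/2$ is known and $\lambda$ is tuned to it. The proof uses only the means and covariances of the errors. That paper does not establish this rate when $\lambda$ and $\delta$ are both selected from the data. It also asks whether nonlinear rules can be optimal on wider classes for general errors.

For independent Gaussian errors, Donoho and Johnstone (1995) obtained adaptive rates over Besov balls, and Zhang (2005) obtained the exact constants adaptively. Independent non-Gaussian errors were treated by Baraud (2000) with moments of order above two, by Averkamp and Houdré (2005) with symmetric errors and known smoothness, and by Brown, Cai and Zhou (2008) with a regular error density. Results for dependent errors, such as those of Johnstone and Silverman (1997) and Baraud, Comte and Viennet (2001), rely on joint normality or mixing. None of these results covers errors that are only $k$-wise independent.

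We determine the exponents that adaptive estimators can attain under this assumption. Let $\mathcal E_k$ be the class of error vectors whose coordinates are identically distributed, with mean zero and variance at most $\sigma^2$, and such that any $k$ of them are independent. Throughout, $0<p\le2$, $s>1/p$, and

$$s'=s+\tfrac12-\tfrac1p,\qquad \nu=\lfloor k/2\rfloor,\qquad q=2\lfloor k/4\rfloor .$$

Define

$$s_k=\begin{cases}\min\{s,\ (\nu-1)s'\},&\nu\text{ even},\\[2pt] \min\Big\{s,\ (\nu-1)s',\ \dfrac{s+(\nu-2)s'}2\Big\},&\nu\text{ odd}.\end{cases}\tag{1.2}$$

Let $\mathcal B^s_p(L)$ be the Besov ball defined in Section 2. Call an estimator *adaptive over* $\mathcal E_k$ if, for all $\delta>1/2$ and $L>0$, its MISE is $O(m^{-2\delta/(2\delta+1)})$ uniformly over $\mathcal B_2^\delta(L)$ and $\mathcal E_k$. Such an estimator satisfies the rate conclusion of Antoniadis's theorem for all $\delta$ at once.

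For each $k\ge4$, Theorem 3.1 below gives an adaptive estimator whose risk on every $\mathcal B_p^s(L)$ is $O(n^3m^{-2s_k/(2s_k+1)})$. The factor $n^3$ is absent if $p=2$ or $s<(q-1)s'$, and the rate is then the Gaussian minimax rate. Theorem 3.2 shows that no estimator adaptive over $\mathcal E_k$ has a better exponent on any of these balls, even when the errors happen to be independent and Gaussian. For $k=2,3$ the formula gives $s_k=0$, and no adaptive estimator exists.

The proofs draw on several earlier ideas. Fourwise independence was used to control quadratic statistics by Alon, Matias and Szegedy (1999). Testing the energy of a resolution level before shrinking it appears in Donoho and Johnstone (1995). Our lower bound is a constrained risk argument in the manner of Brown and Low (1996). For random bits, the correction of a law to an exactly $k$-wise independent one was studied by Alon, Goldreich and Mansour (2003) and O'Donnell and Zhao (2018), and extremal probabilities by Benjamini, Gurel-Gurevich and Peled (2012). Our correction uses the classical Riesz products with imaginary coefficients. The two main new ingredients are a taper acting on the amplitudes of the coefficients, and Lemma 3.4, which hides a sparse signal in $k$-wise independent noise.

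Section 2 collects the facts we need about wavelets. Section 3 contains the estimator, the upper and lower bounds, and the joint choice of $\lambda$ and $\delta$. Section 4 discusses computation and gives examples of the rates.

## 2. Wavelet bases and sampling on $[0,1]$.

Let $\phi_{j,l},\psi_{j,l}$, for $j\ge j_0$ and $0\le l<2^j$, be the scaling functions and wavelets of an orthonormal multiresolution analysis of $L^2([0,1])$. We use the following properties, which hold for the bases of Cohen, Daubechies and Vial (1993) of sufficiently high order.

* The functions $\phi_{j,l}$ and $\psi_{j,l}$ are supported within $C2^{-j}$ of $l2^{-j}$. They are bounded by $C2^{j/2}$ and have Lipschitz constant at most $C2^{3j/2}$.
* The wavelets are orthogonal to constants.
* At distance more than $C2^{-j}$ from the endpoints, $\sum_l\phi_{j,l}=2^{j/2}$.

Write $\alpha_l=\langle g,\phi_{j_0,l}\rangle$ and $\beta_{j,l}=\langle g,\psi_{j,l}\rangle$, and set

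$$\mathcal B_p^s(L)=\{g:\ \|\alpha\|_2\le L,\ \ \|\beta_j\|_p\le L2^{-js'}\text{ for all }j\ge j_0\}.$$

For $s$ below the regularity of the basis this is a ball of $B^s_{p,\infty}$. In that range, every Sobolev or Hölder ball of exponent $\delta>1/2$ lies in some $\mathcal B_2^\delta(L)$. Our assumptions give $s'>1/2$.

Unless stated otherwise, positive constants $c,C$ depend only on the basis and on $s,p,L,\sigma,k$, and $m$ is large in terms of these quantities. Put $\Pi_ng=m^{-1/2}\sum_ig(x_i)\phi_{n,i}$.

**Lemma 2.1.** *For $g\in\mathcal B_p^s(L)$ and fixed $A$,*

$$\|g\|_\infty\le C,\qquad \sum_i\sup_{|x-x_i|\le A/m}|g(x)-g(x_i)|^2\le C_A,\qquad \|g-\Pi_ng\|^2\le C/m .$$

*Proof.* Let $\gamma=\min(s',3/4)$, so that $\|\beta_j\|_2\le L2^{-j\gamma}$. The level component $g_j=\sum_l\beta_{j,l}\psi_{j,l}$ is bounded by $C2^{j(1/2-\gamma)}$. This proves the first assertion.

The square root of the sum in the second assertion is a seminorm $N(g)$. For $j\le n$, each wavelet affects $O(m2^{-j})$ terms of the sum and each term involves $O(1)$ wavelets. The Lipschitz bound therefore gives $N(g_j)\le Cm^{-1/2}2^j\|\beta_j\|_2$. For $j>n$, the uniform bound gives $N(g_j)\le C2^{j/2}\|\beta_j\|_2$. The coarse component contributes $O(m^{-1/2})$. Summing, $N(g)\le Cm^{1/2-\gamma}$.

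Away from the endpoints,

$$g(x)-\Pi_ng(x)=m^{-1/2}\sum_i\{g(x)-g(x_i)\}\phi_{n,i}(x),$$

and the square of this has integral at most $CN(g)^2/m$. The remaining set has length $O(1/m)$, and both functions are bounded on it. ∎

## 3. Nonparametric regression under limited independence.

Fix $k\ge4$ and write $[x]_t=\max\{-t,\min(x,t)\}$. Let $K$ be the least power of two with $K\ge q$, and put $m'=m/K=2^{n'}$. We estimate $\alpha_l$ by $m^{-1/2}\sum_i\langle\phi_{j_0,l},\phi_{n,i}\rangle Y_i$, and we estimate $\beta_j$ by zero when $2^j>m'/n$.

Consider one of the remaining levels, and put

$$D=2^j,\qquad B=m'/D\ge n,\qquad \theta=\sqrt{m'}\,\beta_j .$$

From $q$ interleaved subsamples, form the coefficients

$$d_l^{(r)}=\sum_{i<m'}\langle\psi_{j,l},\phi_{n',i}\rangle\,[Y_{Ki+r}]_{\sqrt B},\qquad 0\le r<q .$$

Write $d=d^{(0)}$ and $Z_l=\prod_{r<q}d_l^{(r)}$.

We divide the range of amplitudes into layers. Let $t_0$ be the least power of two with $t_0^{2\nu-2}\ge D$.

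* If $q\ge4$, let $\mathcal T$ consist of the numbers $t=1,2,4,\dots$ with $t<t_0$ and $t\le\sqrt B$, and put $\ell_t(x)=[x]_{2t}-[x]_t$.
* If $q=2$, let $\mathcal T=\{t_0\}$ and $\ell_{t_0}(x)=[x]_{t_0}$.

For $t\in\mathcal T$, define

$$W_t=t^{2-q}\sum_l\min(Z_l,t^q),\qquad \kappa_t=Dt^{4-2q},\qquad R_t^2=8^q(W_t-\kappa_t)_+ .$$

With scalar functions acting coordinatewise, set

$$\hat\theta=d-[d]_{t_0}+\sum_{t\in\mathcal T}\hat\ell_t,\qquad \hat\ell_t=\min\Big\{1,\frac{R_t}{\|\ell_t(d)\|_2}\Big\}\,\ell_t(d),\tag{3.1}$$

where $\hat\ell_t=0$ if $\ell_t(d)=0$. Finally put $\hat\beta_j=\hat\theta/\sqrt{m'}$, and let $\hat g_k$ be the resulting wavelet series.

Thus the part of a coefficient above $t_0$ is kept, and each lower layer is tapered. The product $Z_l$ estimates $\theta_l^q$, and the covariances of these products involve at most $2q\le k$ errors at a time. Truncating $Z_l$ from above prevents a few large coefficients from dominating $W_t$.

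**Theorem 3.1.** *Let $k\ge4$, $0<p\le2$, $s>1/p$ and $L>0$. Uniformly over $g\in\mathcal B_p^s(L)$ and errors in $\mathcal E_k$,*

$$MISE(\hat g_k)\le C\,n^3\,m^{-2s_k/(2s_k+1)}.\tag{3.2}$$

*If $p=2$, or if $s<(q-1)s'$, then*

$$MISE(\hat g_k)\le C\,m^{-2s/(2s+1)}.\tag{3.3}$$

*In particular, $\hat g_k$ is adaptive over $\mathcal E_k$.*

The proof needs two lemmas about a single level. Put

$$\zeta_l=\max_r|d_l^{(r)}-\theta_l|,\qquad \Delta_l=\max_r|\mathbb Ed_l^{(r)}-\theta_l|,\qquad b(t)=\sum_l\min(\theta_l^2,t^2).$$

**Lemma 3.1.** *We have $\mathbb E\zeta_l^{2\nu}\le C$ and $\sum_l\Delta_l^q\le C(1+DB^{-q/2})$. For every deterministic set $I$,*

$$\operatorname{Var}\Big(\sum_{l\in I}Z_l\Big)\le C\sum_{l\in I}(1+\theta_l^{2q-2}).$$

*Proof.* The matrix with entries $\langle\psi_{j,l},\phi_{n',i}\rangle$ has orthonormal rows. Each row has $O(B)$ nonzero entries, of size $O(B^{-1/2})$.

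The function $u\mapsto\mathbb E[u+\epsilon_0]_{\sqrt B}-u$ has derivative $-P(|u+\epsilon_0|>\sqrt B)$ almost everywhere. This is $O(1/B)$ for bounded $u$. Hence

$$\mathbb E[Y_i]_{\sqrt B}=g(x_i)+c_B+O(1/B),$$

where $|c_B|\le\sigma$ and $c_B$ does not depend on $i$. The last term contributes $O(B^{-1/2})$ to each coefficient. The function $g+c_B$ has the same $\beta_j$ as $g$. By Lemma 2.1, the transform of its values on any of the subsamples is within Euclidean distance $C$ of $\theta$. Thus $\Delta_l\le\Delta_l'+CB^{-1/2}$ with $\sum_l\Delta_l'^2\le C$. This gives the second assertion, and also $\Delta_l\le C$.

The central moment of order $2\nu\le k$ of $d_l^{(r)}$ is the same as for independent errors. Its summands are bounded by $C$, and their variances add up to at most $\sigma^2$. Rosenthal's inequality gives the first assertion.

Since $2q\le k$, the variance may also be computed as for independent errors. The vectors $d^{(r)}$ are then independent, with covariance matrices $\Sigma_r$ of norm at most $\sigma^2$. Expanding the products gives

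$$\operatorname{Var}\Big(\sum_{l\in I}Z_l\Big)=\sum_{\emptyset\ne J\subset\{0,\dots,q-1\}}v_J^{\top}\Big(\bigodot_{r\in J}\Sigma_r\Big)v_J,\qquad v_{J,l}=1_I(l)\prod_{r\notin J}\mathbb Ed_l^{(r)},$$

where $\odot$ is the entrywise product. By Schur's product theorem, the matrix in the middle has norm at most $\sigma^{2|J|}$. The bound follows. ∎

If $\ell$ is 1-Lipschitz and vanishes on $[-t,t]$, then $\ell(d_l)\ne\ell(\theta_l)$ requires $|\theta_l|>t/2$ or $\zeta_l>t/2$. Lemma 3.1 therefore gives

$$\mathbb E\|\ell(d)-\ell(\theta)\|_2^2\le C\{b(t)/t^2+Dt^{2-2\nu}\}.\tag{3.4}$$

**Lemma 3.2.** *For $t\in\mathcal T$,*

$$\mathbb E\|\hat\ell_t-\ell_t(\theta)\|_2^2\le C\big[1+\min\{b(t),\kappa_t\}+b(t)/t^2\big].$$

*Proof.* Write $\kappa=\kappa_t$ and $I=\{l:|\theta_l|\le t/4\}$, and let $S$ be the number of indices outside $I$. Put

$$X=t^{2-q}\sum_{l\in I}Z_l,\qquad N=t^{2-q}\sum_{l\in I}\theta_l^q .$$

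Then $\|\ell_t(\theta)\|_2^2\le St^2+N\le Cb(t)$.

We have $|\mathbb EZ_l-\theta_l^q|\le\theta_l^q/2+C\Delta_l^q$. The definition of $\mathcal T$ ensures that $t^{q-2}B^{-q/2}\le1/B\le1/n$. By Lemma 3.1,

$$|\mathbb EX-N|\le N/2+C+C\kappa/n,\qquad \operatorname{Var}X\le C(\kappa+N).$$

Apply the inequality $x_+\le(x+a)^2/(4a)$, valid for $a>0$, to $x=X-\mathbb EX-a$ with $a=N+\kappa/2$. Apply it also to $x=\mathbb EX-X-a$ with $a=\kappa+N/4$. For large $m$ we obtain

$$\mathbb E(X-\kappa)_+\le C(1+N),\qquad \mathbb E(N/4-X)_+\le C(1+\kappa).\tag{3.5}$$

Since $W_t\le St^2+X$, the first inequality gives $\mathbb ER_t^2\le C(1+b(t))$. As $\|\hat\ell_t\|_2\le R_t$, it follows that

$$\mathbb E\|\hat\ell_t-\ell_t(\theta)\|_2^2\le C(1+b(t)).\tag{3.6}$$

Next we bound $W_t$ from below. Suppose first that $\zeta_l\le\frac12\max(|\theta_l|,t/4)$. If $l\in I$, then $Z_l\le t^q$. If $l\notin I$, then $Z_l\ge(t/8)^q$, because $q$ is even and all the factors have the same sign. For every other index, $\zeta_l>t/8$ and $|Z_l|\le(3\zeta_l)^q$. Consequently

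$$W_t\ge8^{-q}St^2+X-CU,\qquad U=t^{2-q}\sum_l\zeta_l^q1\{\zeta_l>t/8\}.$$

Since $\mathbb E\zeta_l^{2q}\le C$, we have $\mathbb EU\le CDt^{2-2q}\le C\kappa$. The second inequality in (3.5) now yields

$$\mathbb E(St^2+N-R_t^2)_+\le C(1+\kappa).$$

The vector $\hat\ell_t$ is the projection of $\ell_t(d)$ on the ball of radius $R_t$, and this projection is a contraction. Hence

$$\|\hat\ell_t-\ell_t(\theta)\|_2\le\|\ell_t(d)-\ell_t(\theta)\|_2+(\|\ell_t(\theta)\|_2-R_t)_+ .$$

The last term has second moment at most $C(1+\kappa)$. For $q\ge4$, bound the first term by (3.4), noting that $Dt^{2-2\nu}\le\kappa$. For $q=2$, its second moment is at most $CD=C\kappa$. The risk is thus at most $C(1+\kappa+b(t)/t^2)$. Combining this with (3.6) proves the lemma. ∎

**Proof of Theorem 3.1.** By Lemma 2.1 and $s'>1/2$, the coarse coefficients and the discarded levels contribute $O(1/m)$ to the MISE.

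Fix a retained level. For $q\ge4$, the layers with $\sqrt B<t<t_0$ were omitted from (3.1). If there is such a layer, then $t_0>\sqrt n$, so $D$ is large. It follows that $|\theta_l|\le L\sqrt B\,D^{1/2-s'}\le\sqrt B$, so the omitted layers of $\theta$ vanish. The omitted bottom part $[\theta]_1$ has squared norm $b(1)$.

For all $q$, the top part $d-[d]_{t_0}$ is controlled by (3.4), in which $Dt_0^{2-2\nu}\le1$. Minkowski's inequality and Lemma 3.2 give

$$\big(\mathbb E\|\hat\theta-\theta\|_2^2\big)^{1/2}\le C\Big[n+\sum_{t\in\mathcal T}\min\{b(t),\kappa_t\}^{1/2}+\sum_{t=1,2,4,\dots,t_0}\frac{b(t)^{1/2}}t\Big].\tag{3.7}$$

Put $\rho=L\sqrt m\,D^{-s'}$. Since $\|\theta\|_p\le\rho$, we have $b(t)\le\min(\rho^2,\rho^pt^{2-p})$.

*The bound (3.2).* For $t\ge1$ we have $b(t)/t^2\le b(1)=\min\{b(1),\kappa_1\}$. It therefore suffices to show that, for $1\le t\le t_0$,

$$V:=\min\{b(t),\kappa_t\}\le Cm^{1/(2s_k+1)}.$$

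We may assume $V>1$. Put $u=\min(t,\sqrt V)$ and write $u^2=V^y$ with $0\le y\le1$. Then

$$V\le\rho^pu^{2-p},\qquad V\le Du^{4-2q},\qquad u^{2\nu-2}\le CD .$$

When $u=\sqrt V$, the first inequality is just $V\le\rho^2$. Using $2/p-1=2(s-s')$, we deduce

$$\rho^2\ge V^{1+2(1-y)(s-s')},\qquad CD\ge V^{\max\{1+(q-2)y,\ (\nu-1)y\}}.$$

Hence $L^2m=\rho^2D^{2s'}\ge cV^{1+2\chi(y)}$, where

$$\chi(y)=(1-y)(s-s')+s'\max\{1+(q-2)y,\ (\nu-1)y\}.$$

Here $\chi(0)=s$ and $\chi(1)=(\nu-1)s'$. For even $\nu$ we have $q=\nu$, and $\chi$ is affine on $[0,1]$. For odd $\nu$ we have $q=\nu-1$, and $\chi$ has a single corner, at $y=1/2$, with value $\{s+(\nu-2)s'\}/2$. Thus $\min_{[0,1]}\chi=s_k$. Squaring (3.7), dividing by $m'$ and summing over the levels proves (3.2).

*The bound (3.3).* Put $D_*=m^{1/(2s+1)}$ and

$$x=\rho^p/D=L^p(D_*/D)^{p(s+1/2)}.$$

Suppose first that $q\ge4$, $p<2$ and $s<(q-1)s'$. Let $\vartheta=(2q-4)/(2q-2-p)$. The condition on $s$ is equivalent to $\vartheta p(s+1/2)>1$. We have

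$$\min\{b(t),\kappa_t\}\le D\min(xt^{2-p},t^{4-2q}),\qquad b(t)/t^2\le D\min(1,xt^{-p}).$$

By geometric summation, the first sum in (3.7) is at most $C\{D\min(1,x^\vartheta)\}^{1/2}$. For any $a\in(0,1]$, the second is at most $C_a(Dx^a)^{1/2}$. Therefore

$$\mathbb E\|\hat\theta-\theta\|_2^2\le C_a(n^2+Dx^a),\qquad 0<a\le\vartheta .$$

For $D\le D_*$, take $a$ so small that $ap(s+1/2)<1$. For $D>D_*$, take $a=\vartheta$. The sum over the levels is at most $C(n^3+D_*)$, which proves (3.3).

If $q\ge4$ and $p=2$, use the inclusion $\mathcal B_2^s(L)\subset\mathcal B_{\tilde p}^s(L)$ with $\tilde p<2$ close enough to 2 for the preceding case to apply.

If $q=2$, only $p=2$ is at issue. The first sum in (3.7) then has one term, which is at most $\{D\min(1,x)\}^{1/2}$. The same argument applies with $\vartheta=1$. ∎

We turn to optimality. The function $g=0$ belongs to every ball. An estimator adaptive over $\mathcal E_k$ therefore has risk $O(m^{-1+\varepsilon})$ at $g=0$ for every $\varepsilon>0$. This consequence is all that the lower bound uses.

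**Theorem 3.2.** *Let $k\ge2$. Suppose that, for every $\varepsilon>0$, the estimator $\hat g$ has risk $O(m^{-1+\varepsilon})$ at $g=0$, uniformly over $k$-wise independent $N(0,\sigma^2)$ errors. Then, under independent $N(0,\sigma^2)$ errors,*

$$m^{2s_k/(2s_k+1)+\varepsilon}\sup_{g\in\mathcal B_p^s(L)}MISE(\hat g)\longrightarrow\infty$$

*for all $0<p\le2$, $s>1/p$, $L>0$ and $\varepsilon>0$. In particular, no estimator is adaptive over $\mathcal E_2$ or $\mathcal E_3$.*

Since $s_{2\nu}=s_{2\nu+1}$, we may take $k=2\nu+1$. Fix a product probability measure $P$ on $\mathbb R^m$, with coordinates $\xi_i$.

For bounded functions, write $X\equiv X'$ if $\mathbb E_P[X-X'\mid\xi_J]=0$ for every set $J$ of at most $k$ coordinates. This relation is preserved by linear combinations, and by products of functions of disjoint groups of coordinates. Write $X\preceq X'$ if $X'-X$ is equivalent to a bounded nonnegative function. Then

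$$\|X\|_*=\inf\{M:-M\preceq X\preceq M\}$$

is a seminorm. It is constant on equivalence classes and is at most $\|X\|_\infty$. For a multi-index $\gamma$, write $|\gamma|=\sum_a\gamma_a$.

**Lemma 3.3.** *For $1\le a\le e$, let $f_{i,a}$ be a bounded centered real function of the $i$th of several disjoint groups of coordinates. Suppose that $\sum_i\|f_{i,a}\|_\infty^2\le\tau_a^2$ with $\tau_a>0$. Expand*

$$\prod_i\Big(1+\sum_az_af_{i,a}\Big)=\sum_\gamma z^\gamma F_\gamma .$$

*Then $F_\gamma\equiv0$ for $|\gamma|>k$. For $|\gamma|\le k$, $F_\gamma$ is equivalent to a real function of the same groups that is bounded by $C_{k,e}\prod_a\tau_a^{\gamma_a}$.*

*Proof.* Each term of $F_\gamma$ is a product of centered functions from $|\gamma|$ different groups. Its conditional expectation given $\xi_J$ vanishes if $|J|<|\gamma|$. Up to equivalence, the product is therefore a polynomial of degree at most $k$ in $z$.

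Lagrange interpolation recovers the coefficient of $z^\gamma$ from the values at the points $z_a=\sqrt{-1}\,r_a/\tau_a$, $r_a\in\{0,\dots,k\}$. The interpolation weights are bounded by $C_{k,e}\prod_a\tau_a^{\gamma_a}$. At these points the squared modulus of the product is

$$\prod_i\Big\{1+\Big(\sum_ar_af_{i,a}/\tau_a\Big)^2\Big\}\le\exp(k^2e^2).$$

Take the real part of the interpolation formula. ∎

**Lemma 3.4.** *Let $k=2\nu+1\ge3$ and $t\ge1$, and let $I_1,\dots,I_D$ be disjoint sets of coordinates. Let $h_i,\tilde h_i$ be centered functions of $\xi_i$ such that $|h_i|+|\tilde h_i|\le1$ and, for each $l$,*

$$\sum_{i\in I_l}\|h_i\|_\infty^2\le t^2,\qquad \sum_{i\in I_l}\|\tilde h_i\|_\infty^2\le1 .$$

*Put*

$$\Lambda_l^\pm=\prod_{i\in I_l}(1\pm h_i+\tilde h_i),\qquad T=\prod_{l=1}^D\Big\{1-\frac SD+\frac S{2D}(\Lambda_l^++\Lambda_l^-)\Big\}.$$

*There are constants $c_k,C_k>0$ with the following property. If $0<S\le\sqrt D$ and $St^q\le c_kD$, then some probability measure $Q$ has the same $k$-dimensional marginals as $P$ and satisfies*

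$$dQ\ge\frac{T\,dP}M,\qquad M=C_k\Big(1+\frac{St^{2\nu}}D+\frac{S^2t^{2q}}D\Big).$$

*Proof.* It suffices to prove $T\preceq M$. Indeed, if $M-T\equiv H\ge0$, then $dQ=(T+H)\,dP/M$ has the required properties.

*Reduction to a polynomial.* Put $a^*=2\lfloor a/2\rfloor$. Apply Lemma 3.3 within $I_l$, with $\tau=(t,1)$. Averaging over the sign leaves only even powers of the first variable. Grouping terms by total degree gives

$$\tfrac12(\Lambda_l^++\Lambda_l^-)\equiv1+\sum_{a=1}^kt^{a^*}\Phi_{l,a}.$$

Here $\Phi_{l,a}$ depends only on the coordinates in $I_l$ and is bounded by $C$. Its conditional expectation given fewer than $a$ coordinates is zero.

For $\mu\in\mathbb R^k$, define

$$G(\mu)=\prod_l\Big(1+\sum_a\mu_a\Phi_{l,a}\Big)=\sum_\gamma\mu^\gamma G_\gamma .$$

Then $T\equiv G(\mu^\circ)$, where $\mu^\circ_a=(S/D)t^{a^*}$. We use three facts.

1. $G(\mu)\ge0$ if $\|\mu\|_\infty\le c_k$, for a suitable $c_k>0$.
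2. $G_\gamma\equiv0$ if $\sum_aa\gamma_a>k$. Indeed, for each term $\prod\Phi_{l,a_l}$ and each $|J|\le k$, some $l$ has $|J\cap I_l|<a_l$.
3. $\|G_\gamma\|_*\le CD^{|\gamma|/2}$, by Lemma 3.3 applied to the groups $I_l$.

By the second fact we discard all terms with $\sum_aa\gamma_a>k$. In every remaining term of $G(\mu^\circ)$, the power of $t$ is even and at most $2\nu$. Call an index $a$ *low* if $a\le\nu$, and *high* otherwise. A remaining term contains at most one high index, counted with multiplicity. Put $x=S/\sqrt D\le1$.

*Terms with a high index.* Fix a high index $a$, and let $\mathbf e_a$ be the corresponding unit vector. Let $\mu$ be supported on the low indices, with $\|\mu\|_\infty\le c_kD^{-1/2}$. Then

$$0\le G(\mu\pm c_k\mathbf e_a)\equiv G(\mu)\pm c_kH_a(\mu),\qquad H_a(\mu)=\sum_{\gamma\text{ low}}\mu^\gamma G_{\gamma+\mathbf e_a}.$$

The third fact gives $G(\mu)\preceq C$, and hence $\|H_a(\mu)\|_*\le C$. Interpolating the polynomial $H_a$ on a grid of mesh $c_k/(k\sqrt D)$ yields

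$$\|G_{\gamma+\mathbf e_a}\|_*\le CD^{|\gamma|/2}.$$

This improves on the third fact by a factor $\sqrt D$. The corresponding term of $G(\mu^\circ)$ has seminorm at most $C(S/D)x^{|\gamma|}t^{2\nu}\le CSt^{2\nu}/D$.

*Terms with only low indices.* Their sum is equivalent to $G(\mu')$, where $\mu'$ is $\mu^\circ$ with its high entries replaced by zero. Put $\mu''_a=(-1)^{a^*/2}\mu'_a$. For low indices $a^*\le q$, so the hypothesis $St^q\le c_kD$ gives $G(\mu'')\ge0$. Therefore $G(\mu')\le G(\mu')+G(\mu'')$.

In the latter sum, all terms cancel except those in which the power of $t$ is divisible by four. Such a power is at most $2q$, and it is at most $q$ when $|\gamma|=1$. By the third fact,

$$G(\mu')\preceq C(1+xt^q+x^2t^{2q})\le C'(1+S^2t^{2q}/D).$$

Adding the two bounds proves the lemma. ∎

**Proof of Theorem 3.2.** By scaling, take $\sigma=1$, and let $P$ be the standard Gaussian measure. At each large level $j$ we can choose $D\asymp2^j$ wavelets with disjoint supports. Denote them by $\psi_1,\dots,\psi_D$.

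The classical lower bound $cm^{-2s/(2s+1)}$ holds for every estimator. It follows from Assouad's lemma with $D\asymp m^{1/(2s+1)}$ and coefficients $\pm cm^{-1/2}$. This settles the case $s_k=s$.

*Choice of parameters.* Otherwise

$$s_k=(1-y)(s-s')+(\nu-1)ys',$$

where either $y=1$, or $y=1/2$ and $\nu\ge3$ is odd. Fix $\eta\in(0,1)$, on which constants may now depend. Define $V,t,S$ and choose the level so that

$$m=V^{1+2s_k+2\eta s'},\qquad t^2=V^y,\qquad S=V^{1-y},\qquad D\asymp V^{(\nu-1)y+\eta}.$$

Then

$$S^{2/p}t^2D^{2s'}\asymp m,\qquad St^2D/m\le CD^{1-2s'}\to0.\tag{3.8}$$

In both cases $S\le\sqrt D$ for large $m$, $St^q=o(D)$, and $S^2t^{2q}\le St^{2\nu}$. For $y=1$ these follow from $S=1$ and $q/2\le\nu-1$. For $y=1/2$ they follow from $S=t^2$, $q=\nu-1$ and $\nu\ge3$. Since $St^{2\nu}/D\asymp V^{1-\eta}$, the constant in Lemma 3.4 satisfies $M\le CV^{1-\eta}$.

Put $\omega=c_1t/(n\sqrt m)$, with $c_1$ a small constant. For $v\in\{-1,0,1\}^D$, put $g_v=\omega\sum_lv_l\psi_l$. By (3.8), $g_v\in\mathcal B_p^s(L)$ for large $m$ whenever $v$ has at most $2S$ nonzero entries.

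*The likelihood ratios.* Let $I_l=\{i:\psi_l(x_i)\ne0\}$ and, for $i\in I_l$, let $u_i=\omega\psi_l(x_i)$. Then

$$n|u_i|\le Ct\sqrt{D/m}\to0,\qquad \sum_{i\in I_l}u_i^2\le Cm\omega^2 .$$

Define

$$h_i(\xi)=e^{-u_i^2/2}\sinh(u_i\xi)\,1_{\{|\xi|\le n\}},\qquad \tilde h_i(\xi)=\big\{e^{-u_i^2/2}\cosh(u_i\xi)-1-\kappa_i'\big\}1_{\{|\xi|\le n\}},$$

where the constant $\kappa_i'$ centers $\tilde h_i$. We have $\|h_i\|_\infty\le Cn|u_i|$ and $\|\tilde h_i\|_\infty\le Cn^2u_i^2$. The Gaussian tail bound also gives $|\kappa_i'|\le Ce^{-n^2/4}$.

The law with density $1\pm h_i+\tilde h_i$ relative to $N(0,1)$ is therefore within $Ce^{-n^2/4}$ of $N(\pm u_i,1)$ in total variation. Summed over all $m=2^n$ coordinates, these errors tend to zero. Moreover,

$$\sum_{i\in I_l}\|h_i\|_\infty^2\le Cc_1^2t^2,\qquad \sum_{i\in I_l}\|\tilde h_i\|_\infty^2\le Ct^4D/m .$$

If $y=1/2$, then $t^4=St^2$, and the last bound tends to zero by (3.8). We apply Lemma 3.4 to the pairs $(h_i,\tilde h_i)$. If $y=1$, we apply it instead to the pairs $(h_i+\tilde h_i,0)$, which leaves $\Lambda_l^+$ unchanged. In either case we obtain a law $Q$ of $k$-wise independent standard Gaussian errors with $dQ\ge T\,dP/M$.

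*Comparison of risks.* The law $T\,dP$ is a mixture over vectors $v$ with independent entries, each equal to $+1$ with probability $S/(2D)$, to $-1$ with the same probability, and to zero otherwise. Call $v$ *good* if it has between $S/2$ and $2S$ nonzero entries and, when $y=1$, none of them is negative.

Good vectors have probability bounded away from zero. For $y=1/2$ this is Chebyshev's inequality. For $y=1$, the probability that $v$ has exactly one nonzero entry, and that it is positive, tends to $1/(2e)$. Given a good $v$, the mixture component is within $o(1)$ in total variation of the law of the data with regression function $g_v$ and independent Gaussian errors.

Suppose that the maximal risk over $\mathcal B_p^s(L)$ under independent Gaussian errors is at most $S\omega^2/32$. For good $v$ we have $\|g_v\|^2\ge S\omega^2/2$. Markov's inequality then gives $\|\hat g\|^2\ge S\omega^2/8$ with probability at least $3/4$ under $g_v$. At $g=0$, with error law $Q$, it follows that

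$$MISE(\hat g)\ge\frac{cS\omega^2}M\ge\frac{cV^\eta}{n^2m}.$$

As $V^\eta$ is a positive power of $m$, this contradicts the hypothesis for all large $m$. The maximal risk thus exceeds $S\omega^2/32=cV/(n^2m)$. Since $V=m^{1/(1+2s_k+2\eta s')}$ and $\eta$ is arbitrarily small, the theorem follows. ∎

For $k=4,5$ we have $s_k=s'$. We now show that the original taper reaches this index when both of its parameters are chosen from the data.

For $w=(w_j)_{j_0\le j<n}$, let $g_w$ be obtained from $m^{-1/2}\sum_iY_i\phi_{n,i}$ by multiplying the wavelet coefficients of level $j$ by $w_j$. Let $P_j$ be the orthogonal projector in $\mathbb R^m$ associated with level $j$ of the discrete transform. With indices taken modulo $m$, put

$$\Gamma(w)=\sum_j\big\{(1-w_j)^2\|P_jY\|_2^2+2w_j\hat v_j\big\},\qquad \hat v_j=\sum_i(P_j)_{ii}(Y_i-Y_{i-1})(Y_i-Y_{i+1}).$$

This is a risk estimate of the kind used by Antoniadis (1996) and Beran and Dümbgen (1998). Its leave-out variance term, an idea also used by Kline, Saggio and Sølvsten (2020), cancels the squared errors and so avoids fourth moments.

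**Theorem 3.3.** *Let the errors belong to $\mathcal E_4$ and have a nondegenerate marginal law $F$. Let $g\in\mathcal B_p^s(L)$, with $0<p\le2$ and $s>1/p$. If $\hat w$ minimizes $\Gamma$ over a nonempty compact set $\mathcal W\subset[0,1]^{n-j_0}$, then for $0<\eta\le1$,*

$$MISE(g_{\hat w})\le(1+\eta)\min_{w\in\mathcal W}MISE(g_w)+\frac{Cn}{\eta m},$$

*where $C$ depends only on $F,s,p,L$ and the basis.*

**Proof of Theorem 3.3.** Write $\mathbf g=(g(x_i))_i$ and $\mathcal L(w)=m\|g_w-\Pi_ng\|^2$. Put $S_j=\|P_jY\|_2^2$ and $e_j=\langle P_jY,\epsilon\rangle-\hat v_j$. Up to a term free of $w$,

$$\Gamma(w)=\mathcal L(w)-2\sum_jw_je_j .$$

Let $X_j=\min(e_j^2/S_j,2|e_j|)$. For $|x|\le1$ we have $2xe_j\le\eta x^2S_j+X_j/\eta$. Also $\sum_j(\hat w_j-w_j)^2S_j\le2\mathcal L(\hat w)+2\mathcal L(w)$. Hence, for every $w\in\mathcal W$,

$$(1-2\eta)\mathcal L(\hat w)\le(1+2\eta)\mathcal L(w)+\eta^{-1}\sum_jX_j .$$

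After rescaling $\eta$ and applying Lemma 2.1, it remains to prove $\mathbb EX_j\le C$.

Fix $j$, and put $D=2^j$, $b=\|P_j\mathbf g\|_2^2$, $v=\mathbb E\min(\epsilon_0^2,1)>0$ and $H=b+vD$. Define

$$A=\langle P_j\mathbf g,\epsilon\rangle,\qquad U=\sum_{i\ne l}(P_j)_{il}\epsilon_i\epsilon_l,\qquad N=\sum_i(P_j)_{ii}\epsilon_i^2 .$$

Then $S_j=b+N+2A+U$ and $e_j=A+U-(\hat v_j-N)$.

Products $\epsilon_i\epsilon_l$ with $i\ne l$ are square integrable, and those belonging to different unordered pairs are orthogonal. Thus $\mathbb EA^2+\mathbb EU^2\le CH$. By Lemma 2.1, the cyclic differences of $\mathbf g$ have a bounded sum of squares. Expanding $\hat v_j-N$ therefore gives a bounded constant, a linear form of bounded variance, and the sum

$$\sum_i(P_j)_{ii}(\epsilon_{i-1}\epsilon_{i+1}-\epsilon_i\epsilon_{i-1}-\epsilon_i\epsilon_{i+1}),$$

whose second moment is at most $CD$. Hence $\mathbb Ee_j^2\le CH$.

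If $S_j<H/4$, then either $|2A+U|>H/4$, or both $b<vD$ and $N<vD/2$. The first event has probability at most $C/H$. So does the second, because $N$ dominates $\sum_i(P_j)_{ii}\min(\epsilon_i^2,1)$, which has mean $vD$ and variance at most $D$. Using $2|e_j|\le e_j^2/H+H$ on the event $S_j<H/4$, we obtain

$$\mathbb EX_j\le5\,\mathbb Ee_j^2/H+H\,P(S_j<H/4)\le C .\qquad ∎$$

Take for $\mathcal W$ the closure of the family $w_j=(1+\lambda2^{2\delta j})^{-1}$, $\lambda,\delta>0$. On $\mathcal B_p^s(L)$ we have $\|\beta_j\|_2\le L2^{-js'}$. The choice $\delta=s'+1$, $\lambda=m^{-2\delta/(2s'+1)}$ then makes both the squared bias and the variance $O(m^{-2s'/(2s'+1)})$. By Theorem 3.3, the jointly tuned taper attains this rate on every ball, for each fixed $F$. By Theorem 3.2, for $k=4,5$ no thresholding rule can improve its exponent on any ball while keeping the Sobolev rates. Theorem 3.3 concerns the risk of the selected estimator, and does not assert that the selected $\lambda$ and $\delta$ converge.

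## 4. Computations and examples.

At each retained level, $\hat g_k$ requires $q$ fast wavelet transforms and at most $n$ passes through the $D$ coefficients. For fixed $k$, the total cost is $O(m\log m)$. The constants in (3.1) were chosen for the proof, and we make no claim about performance in small samples.

Table 4.1 gives the index $s_k$ for three classes.

| $(s,p)$ | $k=2,3$ | $4,5$ | $6,7$ | $8,9$ | $10,11$ | $12,13$ | $14,15$ | $\ge16$ |
|---|---|---|---|---|---|---|---|---|
| $(2,2)$ | 0 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| $(2,1)$ | 0 | 3/2 | 7/4 | 2 | 2 | 2 | 2 | 2 |
| $(17/4,1/4)$ | 0 | 3/4 | 3/2 | 9/4 | 3 | 15/4 | 4 | 17/4 |

Table 4.1: The index $s_k$. For $k\ge4$, the optimal adaptive exponent is $2s_k/(2s_k+1)$.

The three terms in (1.2) correspond to three least favorable signals. The first fills a whole resolution level, and the second has a single large coefficient. The third occurs only for $k\equiv2,3\pmod4$, and has about $t^2$ coefficients of standardized height $t$. It accounts for the entry $7/4$ in the second row and the entry $4$ in the third.

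If $k\le7$, then $s_k<s$ for every $p<2$. If $k\ge8$ and $p\ge2/3$, then $s\le s'+1<3s'$, so (3.3) applies. Eight is thus the exact order of independence needed to attain the Gaussian rates adaptively on these spatially inhomogeneous classes. A finite variance is the only moment condition required.

Outside the range of (3.3), our bounds determine the exponent but not the logarithmic factors. The dependence of $\hat g_k$ on $k$ cannot be removed. Theorem 3.2 measures the risk under independent errors, so an estimator that is adaptive over $\mathcal E_k$ is limited to the index $s_k$ even when the errors are fully independent.
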